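# Convergence of Randomized Distribution Features by Averaging over Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized distribution feature (RDF) summarizes a sample by the mean of its random Fourier features. Shan and Zhang proved that inner products and squared distances of such vectors converge to the mean map kernel and to the squared maximum mean discrepancy. The terms of these estimators are dependent, and their proof leaves this difficulty to McDiarmid's martingale inequality.

This paper removes the dependence by changing the order of summation. Read along its diagonals, the RDF similarity is an average of means of independent variables, so Hoeffding's convexity argument bounds it at once. The same rearrangement, with one index running backward, handles the distance. Both theorems follow for all sample sizes and with smaller constants. No martingale, bounded-difference estimate or tail integral is needed, and every concentration inequality used is proved here.

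## 1 Introduction

An image can be modeled as a sample of local descriptors, and two images can be compared through the kernel embeddings of the underlying distributions. Random Fourier features [11] make this comparison cheap. The result then has three sources of error: $n$ points from one distribution, $m$ points from the other, and $t$ random features.

Shan and Zhang [12, Theorems 1 and 2] bounded the combined error. The obstacle is that the similarity is a sum of $nmt$ terms built from only $n+m+t$ independent inputs. They treat it as a general function of those inputs, estimate the effect of changing each one, and invoke McDiarmid's inequality [8].

That generality is unnecessary. Arrange the terms in an $n\times m\times t$ array. Terms along a diagonal share no input, so they are independent. If diagonals may wrap around, they also cover the array evenly. The estimator is therefore an average of ordinary sample means, and averaging cannot spoil a bound on exponential moments.

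The contributions are the following:

- We prove the similarity theorem from one identity, with no conditioning. The factor $\frac1n+\frac1m+\frac1t$ improves to $1/\min(n,m,t)$.
- We prove the distance theorem from the same identity and a single conditioning. This gives the exact bias and both tails.
- We avoid a bounded-difference estimate in [12] that is incorrect as printed, and still obtain the tail bound derived from it.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the theorems and compares the proofs. Section 5 concludes, and the Appendix contains the proofs.

## 2 Related works

The relevant literature falls into two groups: error bounds for kernel estimators, and inequalities for dependent sums.

In the first group, Gretton et al. [4] control the sampling error of the maximum mean discrepancy with an exact kernel. They use McDiarmid's inequality for the biased estimator and Hoeffding's U-statistic inequality for the unbiased one. Sutherland and Schneider [13] control the feature error for fixed samples. Averaged random features are also analyzed in cause-effect inference [7] and in two-sample testing [3]. For an unbiased distance estimator, Nakano [9] bounds the feature error by Hoeffding's inequality conditionally on the data, a standard step that we also take in Proof 2. The only earlier proof we know of the joint bounds treated here is that of [12].

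In the second group, the idea of writing a statistic as an average of independent sums and applying convexity is due to Hoeffding [5, Section 5]. He used it for one- and two-sample U-statistics and related statistics; see [10] for a survey and [6] for a general form. His blocking introduces a rounded sample size such as $\lfloor n/2\rfloor$. This rounding was removed in [14], and for finite populations in [1]. We avoid it by pairing indices with a constant sum, which is the classical round-robin schedule.

None of these devices is new. In particular, once the similarity is recognized as a three-sample U-statistic, Proof 1 is Hoeffding's argument written out for that case. Our contribution is to show that these elementary means suffice for both theorems of [12], with room to spare in the constants.

## 3 Preliminary

### 3.1 Kernel and random features

Let $\kappa$ be a real, continuous, positive-definite, shift-invariant kernel on $\mathbb R^d$, with $C:=\kappa(x,x)\le1$. As in [11, 12], the features come from Bochner's representation $\kappa(x,z)=C\,\mathbb E\cos\langle w,x-z\rangle$, where $w$ is a random frequency. Let $b$ be independent of $w$ and uniform on $[0,2\pi]$, and put $\varphi(x)=\sqrt{2C}\cos(\langle w,x\rangle+b)$. Then

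$$\mathbb E\,\varphi(x)\varphi(z)=\kappa(x,z),\qquad |\varphi|\le\sqrt2,\qquad|\kappa|\le C\le1. \tag{1}$$

The normalization is not an extra hypothesis. Theorem 2 of [12] assumes it. Theorem 1 of [12] has $C=1$ built into its feature map and its proof (eqs. (10) and (21) there). For a larger $C$, all errors scale in proportion to $C$.

Let $S=(x_1,\dots,x_n)$ be drawn from $P$, let $T=(z_1,\dots,z_m)$ be drawn from $Q$, and let $\varphi_1,\dots,\varphi_t$ be copies of $\varphi$. All these inputs are independent. **Indices are cyclic:** $x_{i+n}=x_i$, $z_{j+m}=z_j$ and $\varphi_{l+t}=\varphi_l$. The symbol $\operatorname{avg}$ denotes the uniform average over a full period of each listed index.

### 3.2 Similarity and distance

The mean map kernel and the squared maximum mean discrepancy are

$$K(P,Q)=\iint\kappa\,\mathrm dP\,\mathrm dQ,\qquad D^2(P,Q)=K(P,P)+K(Q,Q)-2K(P,Q).$$

We write $P_S$ and $Q_T$ for the empirical distributions. The RDF of $S$ is the vector with coordinates $t^{-1/2}\operatorname{avg}_i\varphi_l(x_i)$, $1\le l\le t$. The inner product and squared distance of the RDFs of $S$ and $T$ are

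$$K^{\rm RDF}=\operatorname*{avg}_{i,j,l}\varphi_l(x_i)\varphi_l(z_j),\qquad (D^{\rm RDF})^2=\operatorname*{avg}_l\Big(\operatorname*{avg}_i\varphi_l(x_i)-\operatorname*{avg}_j\varphi_l(z_j)\Big)^2. \tag{2}$$

### 3.3 Sub-Gaussian variables

For a bounded random variable $Z$ and $v>0$, write $Z\in\mathcal G(v)$ if

$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2v/2}\quad\text{for all }\lambda\in\mathbb R.$$

We need three textbook facts [2, 5]. Their short proofs are included in the Appendix.

**Lemma 1**

*(a) A sum of independent variables, the $k$-th of which lies in an interval of length $2c_k$, belongs to $\mathcal G(\sum_kc_k^2)$.*

*(b) The class $\mathcal G(v)$ is closed under negation and under finite convex combinations, whatever the dependence between the variables combined.*

*(c) If $Z\in\mathcal G(v)$, then $\Pr[Z-\mathbb EZ\ge\epsilon]\le e^{-\epsilon^2/(2v)}$ for $\epsilon\ge0$, and $\mathbb E|Z-\mathbb EZ|\le\sqrt v$.*

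## 4 Convergence of the Randomized Distribution Feature

Throughout, $n,m,t\ge1$ are arbitrary and $0<\delta\le1$. For larger $\delta$ there is nothing to prove.

### 4.1 RDF based similarity

**Theorem 1** *Let $r=\min(n,m,t)$. The error $\Delta_1=K^{\rm RDF}-K(P,Q)$ has mean zero and belongs to $\mathcal G(4/r)$. Consequently, with probability greater than $1-\delta$,*

$$|\Delta_1|\le2\sqrt{2\log\Big(\frac2\delta\Big)\Big(\frac1n+\frac1m+\frac1t\Big)}. \tag{3}$$

*Moreover,*

$$\mathbb E|\Delta_1|\le\frac2{\sqrt r}\le2\sqrt{2\pi\Big(\frac1n+\frac1m+\frac1t\Big)}. \tag{4}$$

Inequality (3) and the outer inequality in (4) are Theorem 1 of [12]. When $n=m=t$, membership in $\mathcal G(4/r)$ gives a tail exponent three times as large as the one obtained there.

### 4.2 RDF based distance

**Theorem 2** *Let $s=\min(n,m)$ and $v=32/s+16/t$. The error $\Delta_2=(D^{\rm RDF})^2-D^2(P,Q)$ belongs to $\mathcal G(v)$, and*

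$$0\le\mathbb E\Delta_2=\frac{C-K(P,P)}n+\frac{C-K(Q,Q)}m\le\frac1n+\frac1m. \tag{5}$$

*Consequently, with probability greater than $1-\delta$,*

$$\Delta_2\le\frac1n+\frac1m+4\sqrt{\log\Big(\frac1\delta\Big)\Big(\frac9n+\frac9m+\frac{16}t\Big)}. \tag{6}$$

*Moreover,*

$$\mathbb E|\Delta_2|\le\frac1n+\frac1m+\sqrt{2\pi\Big(\frac9n+\frac9m+\frac{16}t\Big)}. \tag{7}$$

Theorem 2 of [12] consists of (6) and of (7) without the absolute value.

### 4.3 Summary of the simplification

Both routes ultimately rest on Hoeffding's bound for one bounded variable and on Markov's inequality. Table 1 lists what each adds to this common base.

**Table 1.** Ingredients of the two proofs

| Task | Proof in [12] | This paper |
|---|---|---|
| Handling dependence | McDiarmid's inequality, cited | Convexity of $e^x$ |
| Successive conditionings | $n+m+t$, inside that inequality | None for Theorem 1, one for Theorem 2 |
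| Facts to check about the estimators, besides their means | Six bounded-difference estimates | Two reindexings and the ranges of the terms |
| Expected error | Integral of the tail | Read from the variance |

The bounded-difference estimates are delicate. The appendix of [12] asserts that changing one $x_i$ moves $(D^{\rm RDF})^2$ by at most $12/n$. Take $C=t=1$, with $\varphi_1=\sqrt2$ on $S$ and $\varphi_1=-\sqrt2$ on $T$, and replace $x_1$ by $z_1$. The value falls from $8$ to $8(1-1/n)^2$, a change that exceeds $12/n$ for $n\ge3$.

The theorem stated in [12] is unaffected, since the valid constants $16/n$, $16/m$ and $8/t$ still give (6). The appendix there also displays a stronger tail, $\exp(-\epsilon^2/(72/n+72/m+128/t))$, which this repair does not give in general. Theorem 2 does give it, because $2v=64/s+32/t$.

## 5 Conclusion and Discussion

Both convergence theorems for the randomized distribution feature reduce to sums of independent variables once the estimators are summed along diagonals. For the similarity, this is the whole proof. For the distance, one also counts repeated terms and conditions once on the samples.

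The proofs use the Fourier structure only through (1) and the value $\kappa(x,x)=C$. They therefore apply unchanged to any other random features with these properties. We have not optimized the constants.

## APPENDIX

**Proof (to Lemma 1)** (a) Let $Y$ lie in an interval of length $2c$, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda(Y-\mathbb EY)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$. This variance is at most $c^2$, since $Y$ stays within $c$ of the midpoint. Hence $\psi(\lambda)\le\lambda^2c^2/2$. For independent summands, the functions $\psi$ add.

(b) For negation, replace $\lambda$ by $-\lambda$. For convex combinations, note that $Z\mapsto\mathbb Ee^{\lambda(Z-\mathbb EZ)}$ is convex, because the exponential is.

(c) Apply Markov's inequality to $e^{\lambda(Z-\mathbb EZ)}$ with $\lambda=\epsilon/v$. Comparing the $\lambda^2$ terms in the definition of $\mathcal G(v)$ as $\lambda\to0$ gives $\operatorname{Var}Z\le v$, so $\mathbb E|Z-\mathbb EZ|\le\sqrt v$. ■

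**Proof 1 (to Theorem 1)** By (1), $\mathbb EK^{\rm RDF}=K(P,Q)$. Shifting all three indices by $k$ leaves the average in (2) unchanged, so

$$K^{\rm RDF}=\operatorname*{avg}_{i,j,l}\Big[\frac1r\sum_{k=1}^r\varphi_{l+k}(x_{i+k})\,\varphi_{l+k}(z_{j+k})\Big]. \tag{8}$$

Since $r\le n,m,t$, no input occurs in two terms of the same bracket. Each bracket is thus a mean of $r$ independent variables in $[-2,2]$, and lies in $\mathcal G(4/r)$ by (a). By (b), so does $K^{\rm RDF}$.

Now (c), applied to $\pm\Delta_1$, gives $\Pr[|\Delta_1|\ge\epsilon]\le2e^{-r\epsilon^2/8}$ and $\mathbb E|\Delta_1|\le2/\sqrt r$. These imply (3) and (4), because $\frac1r<\frac1n+\frac1m+\frac1t$. ■

**Proof 2 (to Theorem 2)** Put $M=K(P_S,P_S)+K(Q_T,Q_T)-2K(P_S,Q_T)$.

*The samples.* As in (8), each of the three values of $K$ in $M$ can be written as

$$\operatorname*{avg}_{i,j}\kappa(u_i,u'_j)=\operatorname*{avg}_{i,j}\Big[\frac1s\sum_{k=1}^s\kappa(u_{i+k},u'_{j-k})\Big], \tag{9}$$

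where each of the lists $u,u'$ is $S$ or $T$.

- If one list is $S$ and the other is $T$, the terms of a bracket are independent.
- If both are the same list, the index sets $\{i+k,\,j-k\}$ are orbits of the reflection $a\mapsto i+j-a$, so any two are equal or disjoint. Each occurs at most twice, since the indices $i+k$ are distinct. Equal sets give equal terms, since $\kappa$ is symmetric.

After merging repeated terms, every bracket is a sum of independent variables bounded in absolute value by numbers $c_k\le2/s$ with $\sum c_k=1$. Thus $\sum c_k^2\le2/s$, and the bracket lies in $\mathcal G(2/s)$ by (a). Since $M/4$ is a convex combination of brackets and their negatives, (b) gives $M/4\in\mathcal G(2/s)$, that is, $M\in\mathcal G(32/s)$.

*The features.* Given $S$ and $T$, eqs. (1) and (2) show that $(D^{\rm RDF})^2$ is a mean of $t$ independent variables in $[0,8]$, each with expectation $M$. Hence $\mathbb E(D^{\rm RDF})^2=\mathbb EM$, and applying (a) conditionally gives

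$$\mathbb E\,e^{\lambda((D^{\rm RDF})^2-\mathbb EM)}\le e^{8\lambda^2/t}\,\mathbb E\,e^{\lambda(M-\mathbb EM)}\le e^{\lambda^2v/2}.$$

So $\Delta_2\in\mathcal G(v)$.

*The bias.* Of the $n^2$ terms of $K(P_S,P_S)$, the $n$ with equal indices are $C$, and the others have mean $K(P,P)$. The same count applies to $T$, and $\mathbb EK(P_S,Q_T)=K(P,Q)$. This proves the equality in (5). The inequalities in (5) hold because $K(P,P)=\mathbb E(\int\varphi\,\mathrm dP)^2$ lies in $[0,C]$ by (1), and likewise for $Q$.

Finally, $v<4(\frac9n+\frac9m+\frac{16}t)$, so (5) and (c) give (7), and also (6) for $\delta<1$. For $\delta=1$, (6) holds because $\Pr[\Delta_2\le\mathbb E\Delta_2]>0$. ■

## REFERENCES

[1] Jianhang Ai, Yiming Chen, Ondřej Kuželka, and Yuyi Wang, 'Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics', *arXiv:2611.10551*, (2026).

[2] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

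[3] Ikjun Choi and Ilmun Kim, 'Computational-statistical trade-off in kernel two-sample testing with random Fourier features', *arXiv:2407.08976*, (2024).

[4] Arthur Gretton, Karsten M. Borgwardt, Malte J. Rasch, Bernhard Schölkopf, and Alexander Smola, 'A kernel two-sample test', *Journal of Machine Learning Research*, **13**, 723–773, (2012).

[5] Wassily Hoeffding, 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association*, **58**(301), 13–30, (1963).

[6] Svante Janson, 'Large deviations for sums of partly dependent random variables', *Random Structures & Algorithms*, **24**(3), 234–248, (2004).

[7] David Lopez-Paz, Krikamol Muandet, Bernhard Schölkopf, and Ilya Tolstikhin, 'Towards a learning theory of cause-effect inference', in *International Conference on Machine Learning*, pp. 1452–1461, (2015).

[8] Colin McDiarmid, 'On the method of bounded differences', in *Surveys in Combinatorics*, pp. 148–188, (1989).

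[9] Yumiharu Nakano, 'Kernel-based potential mean-field games with unbiased random Fourier U-statistics', *arXiv:2605.29371*, (2026).

[10] Yannik Pitcan, 'Concentration inequalities for U-statistics: A survey with explicit constants', *arXiv:1712.06160*.

[11] Ali Rahimi and Benjamin Recht, 'Random features for large-scale kernel machines', in *Advances in Neural Information Processing Systems*, pp. 1177–1184, (2007).

[12] Hongming Shan and Junping Zhang, 'Randomized distribution feature for image classification', in *ECAI 2016*, doi:10.3233/978-1-61499-672-9-426, (2016).

[13] Danica J. Sutherland and Jeff Schneider, 'On the error of random Fourier features', in *Uncertainty in Artificial Intelligence*, arXiv:1506.02785, (2015).

[14] Yuyi Wang, Zheng-Chu Guo, and Jan Ramon, 'Learning from networked examples', *Proceedings of Machine Learning Research*, **76**, 641–666, (2017).
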